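# On the Complexity of Trilevel Hierarchical Generalized Variational Inequalities with a Cyclically Monotone Middle Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the complexity of a nonsmooth trilevel generalized variational inequality depends on the order of cyclic monotonicity of its middle mapping. The feasible set is compact, the mappings are maximal monotone and bounded on it, and the bottom level satisfies the Hölder-type error bound of order $\mathcal M$ of Lampariello, Sagratella and Sasso. If the middle mapping is $m$-cyclically monotone, a subgradient method with $m-1$ stages brings all three Minty gaps below $\delta$ in $\mathcal O(\delta^{-2m/((m-1)\mathcal M)})$ oracle calls. For each fixed $m\ge2$ and $\mathcal M$, we prove a matching lower bound for randomized algorithms, in high dimension and with a sufficiently large error bound constant. When $\mathcal M=1$, the optimal exponents are therefore $4,3,8/3,5/2,\dots$, decreasing to $2$. The same exponents are optimal for bilevel problems with an $m$-cyclically monotone lower level, where no error bound is needed.

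**Keywords:** Generalized variational inequality; hierarchical variational inequality; cyclic monotonicity; Tikhonov method; oracle complexity.

## 1 Introduction

A hierarchical Generalized Variational Inequality (GVI) selects among the solutions of one monotone problem by means of another. Lampariello, Sagratella and Sasso [10] consider three nested levels. Under an error bound of order $\mathcal M\in(0,1]$ on the bottom level, their Tikhonov-like subgradient method makes the three Minty gaps at most $\delta$ in $\mathcal O(\delta^{-4(1+\mathcal M)/\mathcal M})$ iterations, which is $\mathcal O(\delta^{-8})$ at best.

For a single nonsmooth level, the classical bound $\mathcal O(\delta^{-2})$ is the same for subdifferentials and for general monotone mappings. For two levels, the known bounds differ. Bilevel GVIs are solved in $\mathcal O(\delta^{-4})$ iterations [9], while nonsmooth convex simple bilevel optimization takes $\widetilde{\mathcal O}(\delta^{-2})$ iterations of a method that also evaluates the objectives [15]. Faster rates for hierarchical variational inequalities rest on Lipschitz continuity or on resolvent evaluations, see [4, 6, 13]. These are not available in the present setting.

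A classical scale joins monotone mappings to subdifferentials, namely cyclic monotonicity of order $m=2,3,\dots$ [1, 2]. It is implicit in [10]. Remark 12 of that paper observes that, for subdifferentials, the quantity appearing in the error bound dominates the Minty gap. This inequality, required for all sets and all constant shifts, turns out to characterize the order $m=3$ (Proposition 10). We therefore ask what each order of cyclic monotonicity is worth in a hierarchy. We are not aware of earlier work on this question.

Our goal is to answer it exactly. Under the assumptions of [10], with an $m$-cyclically monotone middle mapping and a sufficiently large error bound constant, the dimension-free complexity is
$$\Theta\Big(\delta^{-\frac{2m}{(m-1)\mathcal M}}\Big).$$
The orders of the other two mappings do not matter. The case $m=2$ adds no assumption and already improves the exponent of [10], although our method must know $\delta$ and the error bound constant. Our main interest is in $m\ge3$, where every further order lowers the optimal exponent. The method uses one stage per order and passes a single affine cut from each stage to the next. The lower bound rests on an explicit nonlinear $m$-cyclically monotone mapping of the plane.

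Section 2 states the problem and the method. Section 3 bounds the three gaps, and Section 4 proves the upper and lower complexity estimates. Section 5 discusses the condition on the middle level. The constructions used in the lower bound are verified in the appendices.

## 2 Problem Definition

For a mapping $H:\mathbb R^n\rightrightarrows\mathbb R^n$ and a compact convex set $C$, write
$$\mathrm{SOL}(H,C)\triangleq\{y\in C:\ \exists h\in H(y),\ h^\top(v-y)\ge0\ \ \forall v\in C\},\qquad \Gamma^{H,C}(z)\triangleq\max_{v\in C,\,h\in H(v)}h^\top(z-v).$$
Given $F,G,T$ and $Y$, the trilevel GVI asks for a point of $S_3$, where
$$S_1\triangleq\mathrm{SOL}(F,Y),\qquad S_2\triangleq\mathrm{SOL}(G,S_1),\qquad S_3\triangleq\mathrm{SOL}(T,S_2).$$
The corresponding Minty gaps are $\Gamma_1\triangleq\Gamma^{F,Y}$, $\Gamma_2\triangleq\Gamma^{G,S_1}$ and $\Gamma_3\triangleq\Gamma^{T,S_2}$. We set $d(y)\triangleq\operatorname{dist}(y,S_1)$. Up to rescaling, the following conditions are those of [10].

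**Assumption 1.**

- *The set $Y$ is nonempty, compact and convex, with diameter at most $1$.*
- *The mappings $F,G,T$ are maximal monotone. On $Y$, their values are nonempty subsets of the unit ball.*
- *For some $\beta\ge1$ and $\mathcal M\in(0,1]$,*
$$d(y)\le\beta\big(f^\top(y-v)\big)^{\mathcal M}\qquad\forall y\in Y,\ f\in F(y),\ v\in S_1.\tag{1}$$

Throughout, $p\triangleq1/\mathcal M$. The sets $S_i$ are nonempty, compact and convex. Each $\Gamma_i$ is convex and $1$-Lipschitz, and vanishes on $S_i$ [10, Propositions 2 and 18]. In particular, $\Gamma_1\le d$. Following [10], we call $z\in Y$ a *$\delta$-solution* if
$$\max\{\Gamma_1(z),\Gamma_2(z),\Gamma_3(z)\}\le\delta.$$

**Definition 2.** *Let $m\ge2$. A mapping $H$ is $m$-cyclically monotone if*
$$\sum_{i=1}^m h_i^\top(y_{i+1}-y_i)\le0$$
*for all $(y_1,h_1),\dots,(y_m,h_m)\in\operatorname{gph}H$, where $y_{m+1}=y_1$.*

Order $2$ is monotonicity, and subdifferentials have every order. The property is preserved by sums, by inversion and by the substitution $H\mapsto L^\top H(L\,\cdot)$ with $L$ linear. The planar rotation by $\pi/m$ has order $m$ but not $m+1$ [1, 2].

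An *oracle call* at $y\in Y$ returns one element of each of $F(y)$, $G(y)$ and $T(y)$. Algorithms know $Y,\beta,\mathcal M,m$ and $\delta$. The *complexity* of a class of problems is the least number of calls with which a randomized algorithm finds a $\delta$-solution with probability at least $2/3$, for every instance and oracle, in every dimension.

Our method repeats the projected step of [10] in stages, with an increasing weight on $T$.

**Algorithm 1: Staged Projected Subgradient**

**Data:** $\varepsilon\in(0,1]$ and $0<\zeta_1\le\dots\le\zeta_J\le1$.

Set $\eta=\varepsilon^{p-1}/(4\beta^p)$, $N=\lceil4/(\eta\varepsilon)^2\rceil$, $\gamma=1/(2\sqrt N)$ and $\pi_1\equiv0$.

For $j=1,\dots,J$:

1. Take any $y_1\in Y$. For $k=1,\dots,N$, obtain $f_k\in F(y_k)$, $g_k\in G(y_k)$, $t_k\in T(y_k)$, choose $q_k\in\partial\pi_j(y_k)$, and set
$$\hat g_k=g_k+\zeta_j(t_k+q_k),\qquad y_{k+1}=P_Y\big(y_k-\gamma(f_k+\eta\hat g_k)\big).$$
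2. Define
$$z_j=\frac1N\sum_{k=1}^Ny_k,\qquad c_j(u)=\frac1N\sum_{k=1}^Nt_k^\top(y_k-u),\qquad \pi_{j+1}=\max\Big\{c_j-\frac{5\varepsilon}{\zeta_j},\,0\Big\}.$$

**Output:** $z_J$.

Each $c_j$ is affine and $1$-Lipschitz. Hence $q_k$ is explicit, $\|q_k\|\le1$ and $\|\hat g_k\|\le3$. Affine outer approximations of a solution set are also used in simple bilevel optimization [7]. Here their purpose is to link consecutive stages.

## 3 Approximation Bounds for the Three Levels

Assumption 1 is in force. We write $\mathrm{av}_j[\cdot]$ for the average over the $N$ iterations of stage $j$, and omit the index $k$.

**Lemma 3.** *For every stage $j$ and every $u\in Y$,*
$$\mathrm{av}_j[\hat g^\top(y-u)]+4\,\mathrm{av}_j[d(y)]\le5\varepsilon+3d(u).\tag{2}$$

*Proof.* Let $v=P_{S_1}(u)$. Since $\eta\le1/4$, we have $\|f_k+\eta\hat g_k\|\le2$. Nonexpansiveness of the projection gives
$$\|y_{k+1}-v\|^2\le\|y_k-v\|^2-2\gamma(f_k+\eta\hat g_k)^\top(y_k-v)+4\gamma^2.$$
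Summing over $k$,
$$\mathrm{av}_j[(f+\eta\hat g)^\top(y-v)]\le\frac1{2\gamma N}+2\gamma=\frac2{\sqrt N}\le\eta\varepsilon.$$
For $s\ge0$ we have $s^p\ge\varepsilon^{p-1}(s-\varepsilon)$, as is seen by distinguishing $s\le\varepsilon$ from $s>\varepsilon$. Thus (1) yields $f^\top(y-v)\ge4\eta(d(y)-\varepsilon)$. Substituting and dividing by $\eta$ proves (2) with $v$ in place of $u$. Replacing $v$ by $u$ costs at most $3d(u)$. □

**Theorem 4.** *For every stage $j$,*
$$\Gamma_1(z_j)\le d(z_j)\le5\varepsilon,\qquad \Gamma_3(z_j)\le\frac{5\varepsilon}{\zeta_j}.$$
*Moreover, $\pi_{j+1}$ vanishes at $z_j$ and on $S_2$.*

*Proof.* Compare each iterate with its average $z_j$. By monotonicity of $G$, $T$ and $\partial\pi_j$, the three numbers
$$\mathrm{av}_j[g^\top(y-z_j)],\qquad \mathrm{av}_j[t^\top(y-z_j)]=c_j(z_j),\qquad \mathrm{av}_j[q^\top(y-z_j)]$$
are nonnegative. By convexity, $d(z_j)\le\mathrm{av}_j[d(y)]$. Therefore (2) with $u=z_j$ gives
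$$\zeta_jc_j(z_j)+d(z_j)\le5\varepsilon.$$
This proves $d(z_j)\le5\varepsilon$ and $\pi_{j+1}(z_j)=0$.

Suppose inductively that $\pi_j$ vanishes on $S_2$, which is true for $j=1$. Let $v\in S_2$, and take $g_v\in G(v)$ with $g_v^\top(u-v)\ge0$ for all $u\in S_1$. At every iterate,
$$g^\top(y-v)\ge g_v^\top(y-v)\ge-d(y),\qquad q^\top(y-v)\ge\pi_j(y)-\pi_j(v)\ge0.$$
Now (2) with $u=v$ gives $\zeta_jc_j(v)\le5\varepsilon$, so $\pi_{j+1}(v)=0$. Finally, $t_v^\top(z_j-v)\le c_j(v)$ for every $t_v\in T(v)$ by monotonicity. This bounds $\Gamma_3(z_j)$. □

Increasing $\zeta_j$ thus improves the bound at the top level. The next result limits the damage at the middle level.

**Theorem 5.** *If $G$ is $(J+1)$-cyclically monotone, then*
$$\Gamma_2(z_J)\le5\varepsilon+\zeta_1+25\varepsilon\sum_{j=2}^J\frac{\zeta_j}{\zeta_{j-1}}.$$

*Proof.* In the first stage $q=0$, so (2) gives
$$\mathrm{av}_1[g^\top(y-u)]\le5\varepsilon+\zeta_1+3d(u)\qquad\forall u\in Y.\tag{3}$$

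Let $j\ge2$, and let $(y,t,q)$ come from an iteration of stage $j$. Monotonicity of $T$, averaged over stage $j-1$, gives
$$t^\top(z_{j-1}-y)\le c_{j-1}(y)\le\frac{5\varepsilon}{\zeta_{j-1}}+\pi_j(y).$$
Since $\pi_j(z_{j-1})=0$, we also have $q^\top(z_{j-1}-y)\le-\pi_j(y)$. The penalties cancel when these inequalities are added. Hence (2) with $u=z_{j-1}$, together with $d(z_{j-1})\le5\varepsilon$, yields
$$\mathrm{av}_j[g^\top(y-z_{j-1})]\le20\varepsilon+5\varepsilon\frac{\zeta_j}{\zeta_{j-1}}\le25\varepsilon\frac{\zeta_j}{\zeta_{j-1}}.\tag{4}$$

Fix $v\in S_1$ and $g_v\in G(v)$, and choose one pair $(y^j,g^j)$ from each stage. The cycle $v,y^J,y^{J-1},\dots,y^1$ has length $J+1$, so
$$g_v^\top(y^J-v)\le\sum_{j=2}^J(g^j)^\top(y^j-y^{j-1})+(g^1)^\top(y^1-v).$$
Averaging over all $N^J$ choices gives
$$g_v^\top(z_J-v)\le\sum_{j=2}^J\mathrm{av}_j[g^\top(y-z_{j-1})]+\mathrm{av}_1[g^\top(y-v)].$$
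The claim follows from (3) and (4). □

Chains of this form also define the Fitzpatrick functions of higher order in [2].

## 4 Upper and Lower Complexity Results

**Theorem 6.** *Let Assumption 1 hold, let $G$ be $m$-cyclically monotone, and let $\delta\in(0,1]$. Set*
$$r=\Big(\frac{\delta}{25m}\Big)^{\frac1{m-1}},\qquad J=m-1,\qquad\varepsilon=r^m,\qquad\zeta_j=r^{m-j}.$$
*Then Algorithm 1 returns a $\delta$-solution with $d(z_J)\le\delta$, and its number of oracle calls is*
$$(m-1)\Big\lceil64\beta^{2/\mathcal M}\Big(\frac{25m}\delta\Big)^{\frac{2m}{(m-1)\mathcal M}}\Big\rceil.$$

*Proof.* Theorem 4 gives $\Gamma_1(z_J)\le d(z_J)\le5r^m$ and $\Gamma_3(z_J)\le5r^{m-1}$. Theorem 5 gives $\Gamma_2(z_J)\le(6+25(m-2))r^{m-1}$. All three bounds are at most $\delta$, and $N=\lceil64\beta^{2p}\varepsilon^{-2p}\rceil$. □

**Theorem 7.** *Fix $m\ge2$, $\mathcal M\in(0,1]$ and $\beta\ge18$. There are $c,\delta_0>0$, depending only on $m$ and $\mathcal M$, with the following property. For $\delta\le\delta_0$, every randomized algorithm making at most*
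$$c\,\delta^{-\frac{2m}{(m-1)\mathcal M}}$$
*calls fails, with probability at least $9/20$, to return a $\delta$-solution of some instance that satisfies Assumption 1 and has $G$ $m$-cyclically monotone.*

*One can take $F$ to be a subdifferential, $T$ constant and $n$ polynomial in $1/\delta$. The oracle may return the entire sets $F(y)$, $G(y)$ and $T(y)$.*

*Proof.* We construct two instances that are hard to distinguish and require incompatible answers. We normalize them at the end. Put
$$s=5\delta,\qquad\lambda=s^{m/(m-1)},\qquad\rho=3m^2\lambda,$$
and take $\delta\le1/10$ so small that $4\rho\le\delta$. Define
$$\kappa=\rho^{p-1},\qquad K=\lfloor\rho^{-2p}/16\rfloor,\qquad\theta=\rho^p/(4K).$$
Then $\rho\le1/40$, $\lambda\le\delta/48$ and $\theta<\delta$.

*The bottom and top levels.* Write $y=(x,w,\xi)$, and let
$$Y=[\delta,1]\times[0,4\rho]\times\{\xi\in\mathbb R^{n-2}:\|\xi\|\le2\}.$$
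For orthonormal vectors $u_0,\dots,u_K\in\mathbb R^{n-2}$, set $h=u_0^\top\xi$ and $a_i=u_i^\top\xi+3i\theta$ for $1\le i\le K$. Define
$$\varphi(y)=\max\Big\{0,\ \max_{1\le i\le K}(\kappa w-a_i),\ \kappa\big(w-\rho(2+h)\big)\Big\}+\Big(\sum_{i=1}^K\min\{a_i,0\}^2\Big)^{1/2}.\tag{5}$$
Both instances have $F=\partial\varphi$ and $T\equiv(1,0,0)$. By Lemma 16, $S_1=\{y\in Y:\varphi(y)=0\}$ and (1) holds with constant $6$.

*The two middle levels.* Consider the planar mappings
$$A(x,h)=\lambda\Big(\frac{x+h}{x-h}\Big)^{\frac1{m-1}}\frac{(-x,\,h)}{x^2-h^2},\qquad B(x,h)=\Big(-\lambda\frac{(1-h)^2}x,\ \rho h\Big).\tag{6}$$
Let $x_0=(1+s)/2$ and $h_0=(1-s)/2$. Restrict $A$ to the triangle with vertices $(\delta/2,0)$, $(2,0)$, $(x_0,h_0)$, and restrict $B$ to $[\delta/2,2]\times[0,1]$. Both are $m$-cyclically monotone by Lemmas 13 and 14, and
$$A(x,0)=B(x,0)=(-\lambda/x,0),\qquad A(x_0,h_0)=(-x_0,h_0),\qquad B(\delta,1)=(0,\rho).$$

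Lemma 15 provides maximal monotone, $m$-cyclically monotone mappings $\widetilde A,\widetilde B$, with nonempty values in $[-1,1]^2$, such that
$$(-x_0,h_0)\in\widetilde A(x_0,h_0+\theta),\qquad(0,\rho)\in\widetilde B(\delta,1+\theta).$$
On the open rectangle $(\delta/2,2)\times(-\theta,\theta)$, both have the continuous selection $(-\lambda/x,0)$. A monotone mapping with a continuous selection on an open set is single-valued there, so both equal this selection.

Define
$$G^A(y)=\{(b_1,-1,b_2u_0):b\in\widetilde A(x,h)\},$$
and define $G^B$ in the same way from $\widetilde B$. In orthonormal coordinates, each is the product of a planar mapping and a constant. Hence both are maximal monotone and $m$-cyclically monotone. At points of $Y$ with $|h|<\theta$, both equal $\{(-\lambda/x,-1,0)\}$.

*Instance $B$ requires $x\le2\delta$.* Let
$$y^*=\Big(\delta,\ \rho(3+\theta),\ (1+\theta)u_0+4\rho^p\sum_{i=1}^Ku_i\Big).$$
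Its last block has squared norm at most $9/4+1<4$, and $\varphi(y^*)=0$. Thus $y^*\in S_1$. The vector $g^*=(0,-1,\rho u_0)$ belongs to $G^B(y^*)$, and every $y\in S_1$ satisfies
$$(g^*)^\top(y-y^*)=\rho(2+h)-w\ge0.$$
Therefore $y^*\in S_2$. Every $z=(x,w,\xi)$ then has $\Gamma_3(z)\ge x-\delta$, so a $\delta$-solution has $x\le2\delta$.

*Instance $A$ excludes $x\le2\delta$ when $|h|<\theta$.* The point $v^0=(x_0,0,(h_0+\theta)u_0)$ lies in $S_1$, and $g^0=(-x_0,-1,h_0u_0)\in G^A(v^0)$. Note that $x_0^2-h_0^2=s$. If $z\in Y$ has $x\le2\delta$ and $|h|<\theta$, then
$$\Gamma_2(z)\ge(g^0)^\top(z-v^0)=s-x_0x-w+h_0(h-\theta)\ge5\delta-2\delta-4\rho-\theta>\delta.$$

*Conclusion.* Draw the frame $(u_i)$ uniformly at random. By Lemma 17, with probability at least $9/10$, an algorithm making at most $K$ calls returns the same point on both instances, and this point has $|h|<\theta$. It cannot be a $\delta$-solution of both. Hence, for some frame and one of the two instances, the failure probability is at least $9/20$.

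Finally, $Y$ has diameter at most $5$ and the mappings are bounded by $3$. Divide the variable by $5$ and the mappings by $3$. The gaps are divided by $15$, and Assumption 1 holds with $\beta=18$. Since $K$ has order $\delta^{-2pm/(m-1)}$, renaming $\delta/15$ as $\delta$ completes the proof. □

**Corollary 8.** *Fix $m\ge2$.*

*(a) For fixed $\mathcal M$ and $\beta\ge18$, trilevel GVIs satisfying Assumption 1 with $G$ $m$-cyclically monotone have complexity $\Theta(\delta^{-2m/((m-1)\mathcal M)})$.*

*(b) Bilevel GVIs satisfying the first two items of Assumption 1, with an $m$-cyclically monotone lower mapping, have complexity $\Theta(\delta^{-2m/(m-1)})$ in terms of their two Minty gaps.*

*Proof.* Part (a) combines Theorems 6 and 7. For the upper bound in (b), insert the bottom level $F=0$, which satisfies (1) with $\mathcal M=1$.

For the lower bound, take $\mathcal M=1$ in the preceding construction. Use the lower mappings $F+G^A$ and $F+G^B$, which are maximal monotone and $m$-cyclically monotone. The last affine piece in (5) shows that $-g^*\in F(y^*)$, so $y^*$ is a zero of $F+G^B$. Also $0\in F(v^0)$, so $g^0\in(F+G^A)(v^0)$. Both gap estimates therefore persist, and we conclude as before. □

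**Corollary 9.** *Under Assumption 1, suppose that $G$ is the subdifferential of a convex function. Then Algorithm 1 finds a $\delta$-solution in $\mathcal O\big(\delta^{-2/\mathcal M}\log^{1+2/\mathcal M}(1/\delta)\big)$ calls, without function values. For $\beta\ge18$, the complexity of this class is $\Omega(\delta^{-2/\mathcal M})$.*

*Proof.* Apply Theorem 6 with $m=2+\lceil\ln(1/\delta)\rceil$, for which $(25m/\delta)^{1/(m-1)}$ is bounded.

For the lower bound, keep the definitions of $\kappa,K,\theta,Y,F,T$, but take $\rho=5\delta\le1/40$ and
$$G^A=\partial(-\rho x-w),\qquad G^B=\partial\big(\max\{-\rho x,\ \rho(h-3/2)\}-w\big).$$
These agree on $Y$ when $|h|<\theta$. Define $y^*$ as before, with $1/2$ in place of $\theta$. Again $y^*\in S_2$ for instance $B$, which forces $x\le2\delta$.

For instance $A$, test $\Gamma_2$ at the point of $S_1$ obtained from $y^*$ by setting its first coordinate to $1$. If $x\le2\delta$, this gives
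$$\Gamma_2(z)\ge\rho(1-x)-(w-7\rho/2)\ge\rho(1/2-2\delta)>\delta.$$
Lemma 17 and rescaling finish the proof. □

We do not know whether a logarithmic factor is necessary in Corollary 9.

## 5 On cyclic monotonicity and related conditions for the GVI in the middle of the hierarchy

We first identify the property behind [10, Remark 12].

**Proposition 10.** *Let $G$ be maximal monotone with full domain. Then $G$ is $3$-cyclically monotone if and only if, for every constant shift $H=G-b$ and every nonempty compact convex set $C$,*
$$\Gamma^{H,C}(y)\le h_y^\top(y-v)\qquad\forall y\in C,\ h_y\in H(y),\ v\in\mathrm{SOL}(H,C).\tag{7}$$

*Proof.* Shifts do not change cycle sums. The inequality for the cycle $u,y,v$ reads
$$h_u^\top(y-u)\le h_y^\top(y-v)-h_v^\top(u-v).$$
If $v$ is a solution and $u\in C$, we can choose $h_v$ with $h_v^\top(u-v)\ge0$, and (7) follows. Conversely, given three points of the graph of $G$, take $b=g_v$ and $C=\operatorname{conv}\{u,y,v\}$. Then $h_v=0$, the point $v$ is a solution, and (7) implies the cycle inequality. □

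The first implication uses neither full domain nor $y\in C$.

**Remark 11.** The two-stage method tolerates a constant factor in the cycle inequality. Suppose that $G$ is *angle-bounded* [5]: for some $\Lambda\ge1$ and all points of its graph,
$$(g_v-g_u)^\top(y-v)\le\Lambda(g_y-g_u)^\top(y-u).$$
The case $\Lambda=1$ is $3$-cyclic monotonicity. Rearranging,
$$g_v^\top(y-v)\le g_u^\top(u-v)+\Lambda g_y^\top(y-u)+(\Lambda-1)g_u^\top(u-y).$$
Run Algorithm 1 with $\varepsilon=r^3$, $\zeta_1=r^2$ and $\zeta_2=r$. Average $u$ over the first stage and $y$ over the second. The estimates (3) and (4) need only monotonicity, and they give
$$\Gamma_2(z_2)\le\big(6+25\Lambda+21(\Lambda-1)\big)r^2.$$
By Theorem 4, the other two gaps are at most $5r^2$. Thus $\mathcal O(\delta^{-3/\mathcal M})$ calls suffice for each fixed $\Lambda$. Theorem 7 with $m=3$ shows that this order is optimal when $\beta\ge18$.

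Inequality (7) also explains where the cost of a finite order $m\ge3$ lies.

**Proposition 12.** *Let Assumption 1 hold, and let $G$ be $3$-cyclically monotone. With $\mathcal O(\delta^{-2/\mathcal M}\log(1/\delta))$ calls, one can compute a list of $\mathcal O(\log^2(1/\delta))$ points that contains a $\delta$-solution.*

*Proof.* Let $\varepsilon=\delta/40$ and $L=\lceil\log_2(1/\varepsilon)\rceil$. For $j=0,\dots,L$, run a single stage with weight $\zeta^j=2^{j-L}$, and call its output $z^j$. The list consists of the points
$$(1-2^{-i})z^{j-1}+2^{-i}z^j,\qquad1\le j\le L,\quad0\le i\le L.$$
By Theorem 4 and convexity, all have $\Gamma_1\le5\varepsilon$.

Put $\alpha_j=\Gamma_2(z^j)\le1$. By (7), $g^\top(y-v)\ge\Gamma_2(y)$ at every iterate, for every $v\in S_2$. Inequality (2), convexity of $\Gamma_2$ and monotonicity of $T$ therefore give
$$\alpha_j+\zeta^j\Gamma_3(z^j)\le5\varepsilon.\tag{8}$$
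Theorem 5 gives $\alpha_0\le6\varepsilon$. If $\alpha_L\le20\varepsilon$, then $z^L$ is a $\delta$-solution by Theorem 4.

Otherwise, choose $j$ with $\alpha_{j-1}\le20\varepsilon<\alpha_j$. Choose $\vartheta=2^{-i}$ with $10\varepsilon<\vartheta\alpha_j\le20\varepsilon$, which forces $0\le i\le L$. The corresponding point $z$ of the list has $\Gamma_2(z)\le40\varepsilon$. By Theorem 4 and (8),
$$\zeta^j\Gamma_3(z)\le(1-\vartheta)10\varepsilon+\vartheta(5\varepsilon-\alpha_j)<0.$$
Hence $z$ is a $\delta$-solution. □

For fixed $m\ge3$ and $\beta\ge18$, Theorem 7 thus shows that choosing a correct point from this short list is, in the worst case, polynomially more expensive than producing the list.

## A Properties of Cyclically Monotone Mappings

Indices along a cycle are taken modulo $m$. If $m$ real numbers have range $\omega$, the absolute values of their consecutive differences sum to at least $2\omega$.

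**Lemma 13.** *The mapping $A$ in (6) is $m$-cyclically monotone on $\{(x,h):|h|<x\}$.*

*Proof.* Let $a=1/(m-1)$. For a cycle $z_i=(x_i,h_i)$, put
$$\tau_i=x_i+h_i,\qquad\sigma_i=x_i-h_i,\qquad\ell_i=\ln(\tau_i/\sigma_i),\qquad\mu_i=\sqrt{\tau_i\sigma_i}.$$
Direct substitution gives
$$A(z_i)^\top(z_{i+1}-z_i)=\frac\lambda2e^{a\ell_i}\Big(2-\frac{\tau_{i+1}}{\tau_i}-\frac{\sigma_{i+1}}{\sigma_i}\Big)=\lambda e^{a\ell_i}\Big(1-\frac{\mu_{i+1}}{\mu_i}\cosh\frac{\ell_{i+1}-\ell_i}2\Big).$$
Let $\bar\ell$ and $\omega$ be the mean and the range of the $\ell_i$. The arithmetic–geometric mean inequality and convexity of $\ln\cosh$ yield
$$\frac1m\sum_ie^{a\ell_i}\frac{\mu_{i+1}}{\mu_i}\cosh\frac{\ell_{i+1}-\ell_i}2\ \ge\ e^{a\bar\ell}\cosh\Big(\frac1{2m}\sum_i|\ell_{i+1}-\ell_i|\Big)\ \ge\ e^{a\bar\ell}\cosh\frac\omega m.$$

On the other hand, $|\ell_i-\bar\ell|\le(m-1)\omega/m$. The numbers $a(\ell_i-\bar\ell)$ therefore have mean zero and lie in $[-\omega/m,\omega/m]$. Bounding the exponential by its chord on this interval gives
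$$\frac1m\sum_ie^{a\ell_i}\le e^{a\bar\ell}\cosh\frac\omega m.$$
The two estimates show that the cycle sum is nonpositive. □

**Lemma 14.** *If $\rho=3m^2\lambda$, the mapping $B$ in (6) is $m$-cyclically monotone on $\{(x,h):x>0,\ h\le1\}$.*

*Proof.* Put $b_i=1-h_i\ge0$, and let $\mu$ and $\omega$ be the geometric mean and the range of the $b_i$. The cycle sum, divided by $\lambda$, equals
$$\sum_ib_i^2\Big(1-\frac{x_{i+1}}{x_i}\Big)-\frac{3m^2}2\sum_i(h_{i+1}-h_i)^2\ \le\ \sum_i(b_i^2-\mu^2)-6m\omega^2,$$
by the arithmetic–geometric mean and Cauchy–Schwarz inequalities.

It suffices to show $\sum_i(b_i^2-\mu^2)\le5m\omega^2$, which is a weak form of Kober's inequality [8]. If $\max_ib_i\ge2\min_ib_i$, then every $b_i\le2\omega$ and the claim is immediate. Otherwise $0<\mu<2b_i$ for all $i$. Since $\sum_i\mu/b_i\ge m$,
$$\sum_i(b_i^2-\mu^2)=\sum_i(b_i-\mu)^2\Big(1+\frac{2\mu}{b_i}\Big)+2\mu^2\sum_i\Big(1-\frac\mu{b_i}\Big)\le5m\omega^2.\qquad□$$

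The next lemma uses three standard facts in finite dimensions.

- A continuous monotone mapping on a closed convex set, plus the normal cone of that set, is maximal monotone [12, Theorem 3].
- A sum of two maximal monotone mappings is maximal monotone if one domain meets the interior of the other [12, Theorem 1].
- A maximal monotone mapping with bounded domain is onto [3, Chapter 21].

**Lemma 15.** *Let $C\subset\mathbb R^2$ be compact and convex, $Q=[-1,1]^2$ and $\theta>0$. Let $H:C\to\mathbb R^2$ be continuous and $m$-cyclically monotone, with some value in the interior of $Q$. There is a maximal monotone, $m$-cyclically monotone mapping $\widetilde H$ on $\mathbb R^2$, with nonempty values contained in $Q$, such that*
$$H(z)\in\widetilde H\big(z+(0,\theta\varsigma)\big)\qquad\text{whenever } z\in C,\ H(z)\in Q,\ \varsigma\in\partial|\cdot|\big(H_2(z)\big).$$

*Proof.* Let $\psi(b)=\theta|b_2|$ on $Q$ and $\psi=+\infty$ elsewhere. Set
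$$\widetilde H=\big((H+N_C)^{-1}+\partial\psi\big)^{-1}.$$
Sums and inversion preserve $m$-cyclic monotonicity. The first two facts show that the mapping inside the outer parentheses is maximal monotone. Its domain lies in $Q$, so it is onto. Finally, with $b=H(z)$, we have $z\in(H+N_C)^{-1}(b)$ and $(0,\theta\varsigma)\in\partial\psi(b)$. □

## B Technical Results

Here $0<\rho\le1/40$, and $\kappa,K,\theta,Y,\varphi,F,T$ are defined as in the proof of Theorem 7.

**Lemma 16.** *The function $\varphi$ is convex and $3$-Lipschitz, $S_1=\{y\in Y:\varphi(y)=0\}$, and (1) holds with constant $6$.*

*Proof.* The two summands in (5) are convex and nonnegative, with Lipschitz constants at most $\sqrt2$ and $1$. Both vanish at $(1,0,0)\in Y$, which identifies $S_1$.

Given $y=(x,w,\xi)\in Y$, let $\xi'$ be the projection of $\xi$ onto $\{a_1\ge0,\dots,a_K\ge0\}$. This projection leaves $h$ unchanged and replaces each $a_i$ by $\max\{a_i,0\}$. Thus $\|\xi-\xi'\|$ is the second summand in (5). Since the set contains the origin, $\|\xi'\|\le2$ and $\|\xi-\xi'\|\le2$. Consequently, $\|\xi-\xi'\|\le2\varphi(y)^{\mathcal M}$.

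Now let
$$w'=\min\Big\{w,\ \min_i\frac{a_i(\xi')}\kappa,\ \rho(2+h)\Big\}\in[0,w].$$
Then $(x,w',\xi')\in S_1$ and $\kappa(w-w')\le\varphi(y)$. Since $w-w'\le4\rho$,
$$(w-w')^p\le4^{p-1}\kappa(w-w')\le4^p\varphi(y).$$
Hence $d(y)\le6\varphi(y)^{\mathcal M}$. Convexity gives $\varphi(y)\le f^\top(y-v)$ for all $f\in F(y)$ and $v\in S_1$, which proves (1). □

The last lemma adapts the maximum-of-affine-functions construction of Nemirovski and Yudin [11], with a random frame as in [14].

**Lemma 17.** *Let $n=K+2+\lceil40(K+1)^2/\theta^2\rceil$, and draw $(u_0,\dots,u_K)$ uniformly among orthonormal frames. Suppose that, at the points of $Y$ with $|h|<\theta$, both $G^A$ and $G^B$ coincide with a mapping $G^0$ that does not depend on the frame. Consider any algorithm making at most $K$ calls, run with the same random seed on both instances. With probability at least $9/10$, the two outputs coincide and satisfy $|h|<\theta$.*

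*Proof.* We may assume that exactly $K$ calls are made. We regard the output as point number $K+1$.

Obtain $\varphi^l$ from (5) by deleting the piece that contains $h$ and all terms with $i>l$. Run the algorithm against an auxiliary oracle that answers call $l$ using $\partial\varphi^l$, $G^0$ and $T$. The last block $\xi^l$ of point $l$ then depends only on the seed and on $u_1,\dots,u_{l-1}$.

Conditionally on these, each $u_i$ with $i\in\{0\}\cup\{l,\dots,K\}$ is uniform on the unit sphere of a subspace of dimension at least $n-K-2$. Hence
$$\mathbb E\,(u_i^\top\xi^l)^2\le\frac4{n-K-2}.$$
There are at most $(K+1)^2$ such pairs $(i,l)$. By Markov's inequality and a union bound, with probability at least $9/10$ all of them satisfy $|u_i^\top\xi^l|<\theta$.

On this event, at point $l\le K$ we have $a_i>a_l>0$ for all $i>l$, and
$$\kappa\rho(2+h)>\rho^p=4K\theta\ge(3K+1)\theta>a_l.$$
Every deleted affine piece is therefore strictly smaller than $\kappa w-a_l$, and every deleted square vanishes nearby. Thus $\varphi=\varphi^l$ in a neighborhood of point $l$. Moreover, $G^A=G^B=G^0$ at that point. By induction on $l$, the runs on both true instances coincide with the auxiliary run. The pair $(i,l)=(0,K+1)$ gives $|h|<\theta$ at the output. □
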